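# The exact exponential cost of approximate common fixed points of Lipschitz mappings, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many Lipschitz mappings of the Euclidean space $\mathbb R^d$, with a common fixed point in a known ball, are considered. We determine the exact exponential growth rate in $d$ of the number of evaluations needed to bring their residuals below given tolerances, for deterministic and randomized methods. A strongly convergent algorithm in Hilbert spaces reaches the threshold at which this growth begins. The rate is also determined for two or more $L$-Lipschitz self-mappings of the unit ball with a common fixed point and a common tolerance. Applications measure the accuracy lost when inverse-strong monotonicity is relaxed in systems of variational inequalities and generalized equilibrium problems.

**Mathematical subject classification:** 47H09, 47H10, 47J25, 65Y20.

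**Key words:** common fixed point, Lipschitz mapping, variational inequality, lower bound, oracle complexity.

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection. We write $B(u,R)$ for a closed ball and $\operatorname{Fix}(T)$ for the fixed point set of $T$. The space $\mathbb R^d$ carries the Euclidean norm. Three classes of mappings will be used.

(1) $T:C\to H$ is *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$. It is *nonexpansive* if this holds with $L=1$.

(2) $A:C\to H$ is *$\delta$-inverse-strongly monotone*, where $\delta>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

(3) We call $A$ *$\delta$-inverse-strongly monotone with defect* $\mu\ge0$ if
$$\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2-\mu\|x-y\|^2,\quad\forall x,y\in C.$$
By expanding a square, this holds exactly when $I-2\delta A$ is $\sqrt{1+4\delta\mu}$-Lipschitz.

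For a bifunction $F:C\times C\to\mathbb R$, the generalized equilibrium problem has the solution set
$$EP(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$
When $F\equiv0$, this is the solution set $VI(C,A)$ of a variational inequality. We impose the usual conditions:

(A1) $F$ vanishes on the diagonal;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for $x,y,z\in C$;

(A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

The resolvent of $F$ is denoted by $J_t$; see Lemma 1.1. In 2010, Qin, Cho and Kang [13] solved several such problems simultaneously.

**Theorem QCK.** *Suppose that $F$ satisfies* (A1)–(A4), *$A_j:C\to H$ is $\delta_j$-inverse-strongly monotone for $j=1,2,3$, the mappings $S_1,S_2,\ldots:C\to C$ are nonexpansive, and*
$$\Omega:=VI(C,A_1)\cap VI(C,A_2)\cap EP(F,A_3)\cap\bigcap_i\operatorname{Fix}(S_i)\neq\emptyset.$$
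*Let $f:C\to C$ be a contraction and let $W_n$ be the $W$-mappings of $\{S_i\}$, with weights in $(0,l]$, $l<1$. Starting from $x_1\in C$, put*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_C(I-t_{1,n}A_1)P_C(I-t_{2,n}A_2)J_{t_{3,n}}(I-t_{3,n}A_3)x_n.\tag{1.1}$$
*Assume that $\alpha_n,\beta_n,\gamma_n>0$ have sum $1$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n$ and $t_{j,n}/(2\delta_j)$ stay in a compact subset of $(0,1)$, and that $t_{j,n+1}-t_{j,n}\to0$. Then $\{x_n\}$ converges strongly to the point $z=P_\Omega f(z)$.*

Corollary 2.6 of [13], as printed, extends this conclusion to common fixed points of $k_j$-inverse-strongly monotone mappings with $k_j<1$. The surrounding text shows that strict pseudo-contractions were meant, and the printed version is false (Remark 2.8). It nevertheless raises a real question. For $k_j$ near $1$, such mappings miss the hypotheses of Theorem QCK by a small defect. How much of the conclusion can then be recovered, by any algorithm at all?

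For a single mapping, related questions have been studied. Improving a bound of Diakonikolas [6], Bravo, Cominetti and Lee [3] reached Goebel's minimal displacement estimate [7] by an iteration.

**Theorem BCL.** *Let $T$ be an $L$-Lipschitz self-mapping of a nonempty bounded convex subset $D$ of a normed space, with $L\ge1$. For suitable weights, Halpern's iteration satisfies $\limsup_n\|x_n-Tx_n\|\le(1-1/L)\operatorname{diam}D$.*

For $L\le1$, Park and Ryu [12] found the optimal residual of one mapping in a Hilbert space. For $L>1$, Hirsch, Papadimitriou and Vavasis [8] showed that small residuals in the maximum norm require exponentially many evaluations. Chen and Deng [4] found the order of this number in fixed dimension. Euclidean lower bounds of the form $2^{\Omega(d)}$ are given in [15, 1]. These results do not identify the base of the exponential, and they do not treat families.

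In this paper we find the exact base for every finite family of Lipschitz mappings of $\mathbb R^d$ with a common fixed point in $B(0,R)$. Each mapping may have its own constant $L_i\ge1$ and its own tolerance (Theorem 2.2). With a common constant $L>1$ and a common tolerance $\eta$, the base is
$$\max\Big\{1,\frac{(L-L^{-1})R}{\eta}\Big\}\ \text{ for one mapping},\qquad\max\Big\{1,\frac{\sqrt{L^2-1}\,R}{\eta}\Big\}\ \text{ for two or more}.\tag{1.2}$$
We also find the base for two or more self-mappings of the unit ball, where the formula changes at $L=\sqrt2$ (Theorem 2.4). In the setting of Theorem QCK, a defect $\mu$ costs a residual $\sqrt{\mu/\delta}\,R$, and no method of subexponential cost can improve this constant (Corollary 2.6). To our knowledge these results are new, although the number $(L-L^{-1})R$ is the formal limit of the bound in [12] when $L>1$ is substituted.

We now specify the cost. Fix $m\ge1$, $L_i\ge1$, $\eta_i>0$, $R>0$ and $C\subset\mathbb R^d$, all known to the method. An *instance* consists of $L_i$-Lipschitz mappings $T_i:C\to C$, $1\le i\le m$, with a common fixed point in $B(0,R)$. A *solution* is a point $x\in C$ such that
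$$\|x-T_ix\|\le\eta_i,\quad 1\le i\le m.$$
An *evaluation* at $x\in C$ returns $T_1x,\dots,T_mx$. A deterministic method chooses $N$ evaluation points, each as an arbitrary function of the earlier answers. It succeeds if one of them is a solution. A randomized method is a random choice of a deterministic method, such that the points chosen on any fixed continuous family are random variables.

Let $N^{\rm det}(C)$ be the least $N$ for which some deterministic method succeeds on every instance. Define $N^{\rm ran}(C)$ in the same way, with success probability at least $1/2$ on every instance. Clearly $1\le N^{\rm ran}(C)\le N^{\rm det}(C)$. Only evaluations are counted.

The proofs rest on five lemmas.

**Lemma 1.1** ([2], [5]). *Under* (A1)–(A4), *for $t>0$ and $x\in H$ there is exactly one $z=J_tx\in C$ such that $F(z,y)+t^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_t$ is nonexpansive.*

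In particular, $\operatorname{Fix}(J_t(I-tA))=EP(F,A)$, and $J_t=P_C$ if $F\equiv0$.

**Lemma 1.2** ([10]). *An $L$-Lipschitz mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$.*

**Lemma 1.3** ([14]). *There is an absolute constant $M_0$ such that, for $0<\rho\le R$, a ball of radius $R$ in $\mathbb R^d$ is covered by at most $M_0d^{5/2}(R/\rho)^d$ balls of radius $\rho$.*

The next lemma is the standard hiding argument of complexity theory; compare [11].

**Lemma 1.4.** *Let $q$ be a random vector. For each value of $q$, let $\mathcal T^q$ be an instance and $U_q$ a subset of $C$, with $\{(x,q):x\in U_q\}$ a Borel set. Suppose that*

(1) *outside $U_q$, the instance $\mathcal T^q$ agrees with a fixed continuous family $\mathcal T^*$ for which no point meets all the tolerances;*

(2) *each $x\in C$ belongs to $U_q$ with probability at most $\pi_0>0$.*

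*Then $N^{\rm ran}(C)\ge1/(2\pi_0)$.*

**Proof.** Run a method with $N$ evaluations on $\mathcal T^*$. If its points all avoid $U_q$, then its run on $\mathcal T^q$ is identical and fails. By Fubini's theorem, there is a $q$ for which some point enters $U_q$ with probability at most $N\pi_0$. Success on every instance therefore requires $N\pi_0\ge1/2$. □

Given $u\in H$, $R>0$ and $L_i$-Lipschitz mappings $T_i:C\to H$ with $L_i\ge1$, put
$$Q_i(x)=\big\{c\in H:\|T_ix-c\|^2\le L_i^2\|x-c\|^2+(L_i^2-1)(R^2-\|c-u\|^2)\big\}.\tag{1.3}$$
We use these sets in the shrinking projection method of Takahashi, Takeuchi and Kubota [16]. Cuts with a related error term were used by Kim and Xu [9] for asymptotically nonexpansive mappings.

**Lemma 1.5.** *Let $K_1$ be a closed convex set containing a common fixed point $p\in B(u,R)$. Let $K_{n+1}$ be the intersection of $K_n$ with any sets of the form* (1.3). *Then $c_n=P_{K_n}u$ is well defined, converges strongly, and satisfies $\sum_n\|c_{n+1}-c_n\|^2\le R^2$.*

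**Proof.** The terms in $\|c\|^2$ cancel in (1.3), so $Q_i(x)$ is closed and convex. It contains $p$, because $\|T_ix-p\|\le L_i\|x-p\|$. Hence $p\in K_n$ and $\|c_n-u\|\le R$. For $l\ge n$ we have $c_l\in K_n$, which gives
$$\|c_l-c_n\|^2\le\|c_l-u\|^2-\|c_n-u\|^2.$$
Thus $\|c_n-u\|$ is nondecreasing and bounded, $\{c_n\}$ is Cauchy, and the stated sum is bounded by telescoping. □

## 2 Main results

For $t\in\mathbb R$ and $\rho\ge0$, put
$$h_i(t,\rho)=\sqrt{L_i^2t^2+(L_i^2-1)\rho^2}.$$
This is the Euclidean norm of $(L_it,\sqrt{L_i^2-1}\,\rho)$. In particular, it is positively homogeneous, and it is convex and $L_i$-Lipschitz in $t$.

**Theorem 2.1.** *Let $\{T_i:C\to H\}$ be a finite or countable family of $L_i$-Lipschitz mappings, $L_i\ge1$, with a common fixed point in $B(u,R)$, where $R>0$. Choose $r$ and $\theta$ in one of the following ways:*

(R1) *$r=\theta=0$;*

(R2) *$r>0$ and $\theta=r/h_1(r,R)$, provided that $L_1>1$ and $T_1(C)\subset C$.*

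*Let $I_n$ be the whole index set if it is finite, and $\{1,\dots,n\}$ otherwise. Put $K_1=C$, $x_1=c_1=P_Cu$ and*
$$\begin{cases}K_{n+1}=K_n\cap\bigcap_{i\in I_n}Q_i(x_n),\\ c_{n+1}=P_{K_{n+1}}u,\\ x_{n+1}=(1-\theta)c_{n+1}+\theta T_1x_n,\quad n\ge1.\end{cases}\tag{2.1}$$
*Then $\xi:=\theta L_1<1$, and $\{x_n\}$ converges strongly to a point $z\in C$ with*
$$\|z-T_1z\|\le h_1(r,R)-r,\qquad\|z-T_iz\|\le h_i(r,R)+r\quad(i\ne1).\tag{2.2}$$
*Moreover, there are numbers $\epsilon_n\ge0$ with $\sum_n\epsilon_n^2\le9R^2/(1-\xi)^4$ such that, for $i\in I_n$, the $i$-th inequality in* (2.2) *holds at $x_n$ after $(1+L_i)\epsilon_n$ is added to its right side.*

**Proof.** Under (R2) we have $h_1(r,R)>L_1r$. Hence in both cases $\xi<1$, $\theta h_1(r,R)=r$ and $x_n\in C$.

First, we prove convergence. By Lemma 1.5, $c_n\to c\in C$. The mapping $x\mapsto(1-\theta)c+\theta T_1x$ is a $\xi$-Lipschitz self-mapping of $C$. Its fixed point $z$ satisfies
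$$\|x_{n+1}-z\|\le\xi\|x_n-z\|+\|c_{n+1}-c\|,$$
and therefore $x_n\to z$.

Next, put $a_n=\|x_{n+1}-x_n\|$ and $e_n=\|c_{n+1}-c_n\|$. The point $x_1$ lies within distance $R$ of a common fixed point, so
$$a_1\le e_1+\theta(1+L_1)R\le e_1+2R,\qquad a_n\le e_n+\xi a_{n-1}\quad(n\ge2).$$
Minkowski's inequality for partial sums and Lemma 1.5 give $(\sum a_n^2)^{1/2}\le3R/(1-\xi)$. We take $\epsilon_n=a_n/(1-\xi)$.

Finally, fix $n$ and put $s=\|x_n-c_{n+1}\|$. For $i\in I_n$, the inclusion $c_{n+1}\in Q_i(x_n)$ gives
$$\|T_ix_n-c_{n+1}\|\le h_i(s,R)\le h_i(r,R)+L_i(s-r)_+.\tag{2.3}$$
By (2.1) and (2.3),
$$s\le a_n+\theta\|T_1x_n-c_{n+1}\|\le a_n+r+\xi(s-r)_+.$$
Thus $(s-r)_+\le\epsilon_n$. Using (2.3) again, we obtain
$$\|x_n-T_ix_n\|\le s+\|T_ix_n-c_{n+1}\|\le h_i(r,R)+r+(1+L_i)\epsilon_n$$
and
$$\|x_n-T_1x_n\|\le a_n+(1-\theta)\|T_1x_n-c_{n+1}\|\le h_1(r,R)-r+(1+L_1)\epsilon_n.$$
Letting $n\to\infty$ proves (2.2). □

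The parameter $r$ allows one residual to be reduced at the expense of all the others. We show that no better trade is possible. Given $L_1,\dots,L_m$, not all equal to $1$, and positive $\eta_1,\dots,\eta_m$, call $\rho\ge0$ *admissible* if there are an index $j$ and a number $r\ge0$ such that
$$h_j(r,\rho)-r\le\eta_j,\qquad h_i(r,\rho)+r\le\eta_i\quad(i\ne j).\tag{2.4}$$
Small positive numbers are admissible, with $r=0$. The Cauchy–Schwarz inequality gives
$$h_i(r,\rho)-r\ge(L_i-L_i^{-1})\rho,\quad\text{with equality at }r=\rho/L_i.\tag{2.5}$$
Also $h_i(r,\rho)-r\ge(L_i-1)r$. Hence the pairs $(r,\rho)$ satisfying (2.4) form a compact set. By monotonicity in $\rho$, the admissible numbers form an interval $[0,\rho_*]$ with $0<\rho_*<\infty$.

**Theorem 2.2.** *Let $L_1,\dots,L_m\ge1$, not all equal to $1$, and $\eta_1,\dots,\eta_m>0$. There is a constant $M$, depending only on these numbers, with the following properties for all $d\ge2$ and all nonempty closed convex $C\subset\mathbb R^d$.*

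(i) *If $R<\rho_*$, then $N^{\rm det}(C)\le M(1-R/\rho_*)^{-2}$.*

(ii) *If $R\ge\rho_*$, then*
$$N^{\rm det}(C)\le Md^{9/2}\Big(\frac R{\rho_*}\Big)^d\qquad\text{and}\qquad N^{\rm ran}(\mathbb R^d)\ge\frac12\Big(\frac R{\rho_*}\Big)^{d-1}.$$

*Consequently, $N^{\rm det}(\mathbb R^d)^{1/d}$ and $N^{\rm ran}(\mathbb R^d)^{1/d}$ both tend to $\max\{1,R/\rho_*\}$ as $d\to\infty$.*

**Proof.** First, we prove the upper bounds. Choose $j$ and $r$ satisfying (2.4) at $\rho_*$, and renumber so that $j=1$. If $L_1=1$, then $r$ can be replaced by $0$, and we do so.

Let $0<\tau<1$, and suppose that $B(u,\tau\rho_*)$ contains a common fixed point. Apply Theorem 2.1 with $\tau\rho_*$ and $\tau r$ in place of $R$ and $r$. By homogeneity, $\xi$ does not depend on $\tau$, and the right sides of (2.2) are at most $\tau\eta_i$. Since
$$\min_{l\le n}\epsilon_l\le\frac{3\rho_*}{(1-\xi)^2\sqrt n},$$
a solution is found within $M_1(1-\tau)^{-2}$ evaluations, where $M_1$ depends only on the $L_i$ and $\eta_i$. Taking $u=0$ and $\tau=R/\rho_*$ proves (i).

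For (ii), take $\tau=1-1/d$. By Lemma 1.3, $B(0,R)$ is covered by at most $4M_0d^{5/2}(R/\rho_*)^d$ balls of radius $\tau\rho_*$. Run the procedure from each center for at most $M_1d^2$ steps, abandoning a run if some $K_n$ is empty. One of the balls contains a common fixed point, so one run succeeds.

Next, fix $\rho>\rho_*$. We claim that there is an index $j$ for which no *real* number $t$ satisfies
$$h_j(t,\rho)-t\le\eta_j,\qquad h_i(t,\rho)+t\le\eta_i\quad(i\ne j).\tag{2.6}$$
Put $\Lambda_i=\{t\in\mathbb R:h_i(t,\rho)-t\le\eta_i\}$. Then (2.6) says that $t\in\Lambda_j$ and $-t\in\Lambda_i$ for $i\ne j$. If some $\Lambda_j$ is empty, the claim is clear.

Otherwise each $\Lambda_i$, being closed and bounded below, has a least element $r_i$. The function $h_i(t,\rho)-t$ decreases on $(-\infty,0]$, so $[r_i,0]\subset\Lambda_i$ whenever $r_i\le0$. Choose $j$ with $r_j$ largest and put $r'=\max\{r_j,0\}\in\Lambda_j$. As $\rho$ is not admissible, $-r'\notin\Lambda_i$ for some $i\ne j$, and hence $r_i>-r'$. If $r_j\le0$, this gives $r_i>0\ge r_j$, contrary to the choice of $j$. Thus $r'=r_j$ and $r_i+r_j>0$. The conditions $t\ge r_j$ and $-t\ge r_i$ are then incompatible, which proves the claim.

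Finally, we construct the hard instances. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. For $q\in\mathbb R^{d-1}$ with $\|q\|\le R$, put $\omega(y)=\min\{\|y-q\|,\rho\}$ and
$$T_j^q(t,y)=\big(h_j(t,\omega(y)),\,y\big),\qquad T_i^q(t,y)=\big(-h_i(t,\omega(y)),\,y\big)\quad(i\ne j).\tag{2.7}$$
All these mappings fix $(0,q)$. Each $T_i^q$ is $L_i$-Lipschitz, because
$$|h_i(t,\omega(y))-h_i(t',\omega(y'))|^2\le L_i^2|t-t'|^2+(L_i^2-1)\|y-y'\|^2.$$
Outside $U_q=\{(t,y):\|y-q\|<\rho\}$, they agree with the family obtained by setting $\omega\equiv\rho$. The residuals of that family are the left sides of (2.6), so no point meets all its tolerances.

Choose $q$ uniformly in the ball of radius $R$. A given point lies in $U_q$ with probability at most $(\rho/R)^{d-1}$. Apply Lemma 1.4 and let $\rho\downarrow\rho_*$. □

**Remark 2.3.** (a) For $m=1$, (2.5) gives $\rho_*=\eta/(L-L^{-1})$. For $m\ge2$ with common $L$ and $\eta$, the best choice in (2.4) is $r=0$, so $\rho_*=\eta/\sqrt{L^2-1}$. This proves (1.2). In the excluded case where every $L_i=1$, Theorem 2.1 with (R1) gives a cost independent of $d$.

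(b) The obstruction to (2.6) involves at most two indices. Thus every finite family of parameters has the same base as some subfamily of at most two.

(c) If $H$ is infinite dimensional, (i) holds with the same proof. If $C=H$ and $R>\rho_*$, no finite number of evaluations suffices: use (2.7), with $q$ drawn from subspaces of arbitrarily large dimension.

The mappings (2.7) do not preserve the ball $B(0,R)$. We next treat self-mappings of $B_d=B(0,1)\subset\mathbb R^d$, the domain of Brouwer's theorem.

**Theorem 2.4.** *Let $m\ge2$ and $R=1$, and let $L_i=L>1$ and $\eta_i=\eta\in(0,1)$ for all $i$. Define $\bar\rho>0$ by*
$$\bar\rho^{\,2}=\max_{1-\eta^2\le\lambda\le1}\frac{\eta^2-(1-\lambda)^2(1+L^2\lambda)}{\lambda^2(2L^2-1-L^2\lambda)}.\tag{2.8}$$
*Then*
$$\lim_{d\to\infty}N^{\rm det}(B_d)^{1/d}=\lim_{d\to\infty}N^{\rm ran}(B_d)^{1/d}=\max\{1,1/\bar\rho\}.$$

**Proof.** Denote the denominator in (2.8) by $D(\lambda)$; it is positive on $(0,1]$. For $0<\rho<1$, put $\kappa=\sqrt{1-\rho^2}$ and
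$$G_\rho(\lambda)=(1-\lambda)^2(1+L^2\lambda)+\rho^2D(\lambda)=1+(L^2-2)\lambda-\kappa^2D(\lambda).\tag{2.9}$$

First, we prove the upper bound. Let $\rho<\min\{1,\bar\rho\}$. By (2.8) and continuity, there is $\lambda\in(1-\eta^2,1]$ with $G_\rho(\lambda)<\eta^2$. Hence
$$\gamma:=\max\{1-\lambda,G_\rho(\lambda)\}<\eta^2.$$
Suppose that we are given $s\in(0,1]$ and a unit vector $\nu$ such that a common fixed point $p$ satisfies
$$\|p\|\le s,\qquad\langle p,\nu\rangle\ge\kappa s.\tag{2.10}$$
Apply Lemma 1.5 with center $0$ and radius $s$ in (1.3), taking
$$K_1=\{c\in B_d:\langle c,\nu\rangle\ge\kappa s\},\qquad x_n=\lambda c_n,\qquad K_{n+1}=K_n\cap\bigcap_iQ_i(x_n).$$
Put $c=c_{n+1}$, $y=T_ix_n$ and $e_n=\|c_{n+1}-c_n\|$. Replacing $x_n$ by $\lambda c$ changes its squared distance from any point of $B_d$ by at most $4e_n$. Since $\|y\|\le1$, $c\in Q_i(x_n)$ and $\|c\|\ge\kappa s$, we obtain
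$$\begin{aligned}\|y-x_n\|^2&\le\lambda\|y-c\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|c\|^2+4e_n\\&\le1-\lambda+\lambda(L^2-1)s^2-D(\lambda)\|c\|^2+4(1+L^2)e_n\\&\le(1-s^2)(1-\lambda)+s^2G_\rho(\lambda)+4(1+L^2)e_n\\&\le\gamma+4(1+L^2)e_n.\end{aligned}$$
As $\sum e_n^2\le1$, a solution appears within $n_0$ evaluations, where $n_0$ is independent of $d$, $s$ and $\nu$.

It remains to list enough pairs $(s,\nu)$. Take $0<\rho'<\rho$ and $\kappa'=\sqrt{1-\rho'^2}>\kappa$. Cover $B_d$ by balls $B(a,\rho')$ as in Lemma 1.3. If a unit vector $v$ lies in $B(a,\rho')$, then $a\ne0$ and
$$2\langle v,a\rangle\ge\kappa'^2+\|a\|^2\ge2\kappa'\|a\|.$$
So one of the vectors $\nu=a/\|a\|$ satisfies $\langle p,\nu\rangle\ge\kappa'\|p\|$.

If $\|p\|\le\eta/(1+L)$, then $0$ is a solution. Otherwise, one of the finitely many numbers $s=(\kappa/\kappa')^l>\eta/(1+L)$, $l=0,1,\dots$, satisfies $\kappa s/\kappa'<\|p\|\le s$, and (2.10) holds. We evaluate at $0$ and then try each pair for at most $n_0$ steps, abandoning a run if some $K_n$ is empty. This gives $\limsup_dN^{\rm det}(B_d)^{1/d}\le1/\rho'$. Now let $\rho'$ and $\rho$ increase to $\min\{1,\bar\rho\}$.

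Next, we prove the lower bound. We may assume $\bar\rho<1$ and $d\ge3$. Fix $\rho\in(\bar\rho,1)$, so that $G_\rho>\eta^2$ on $[1-\eta^2,1]$. Choose $\sigma\in(\eta,1)$ so close to $\eta$ that $v:=\sqrt{1-\sigma^2}\ge1-\eta^2$ and
$$G_\rho(\lambda)\ge\sigma^2,\quad\forall\lambda\in[v,1].\tag{2.11}$$
Define continuous functions on $[0,1]$ by
$$\begin{cases}a(w)=w,\quad b(w)=\sigma,&0\le w\le v,\\[2pt] a(w)=\dfrac{w^2+v^2}{2w},\quad b(w)=\sqrt{1-a(w)^2},&v\le w\le1.\end{cases}$$
In both ranges,
$$0\le a\le w,\qquad b>0,\qquad a^2+b^2\le1,\qquad(w-a)^2+b^2=\sigma^2.\tag{2.12}$$
For $x=(t,y)\in B_d\subset\mathbb R\times\mathbb R^{d-1}$, put $w=\|y\|$ and
$$T^*_\pm x=\big(\pm b(w),\ a(w)y/w\big),$$
with second component $0$ if $y=0$. These are self-mappings of $B_d$, and
$$\max_\pm\|x-T^*_\pm x\|^2=(|t|+b)^2+(w-a)^2\ge\sigma^2>\eta^2.\tag{2.13}$$

We check that $T^*_\pm$ are nonexpansive. On $(v,1)$ we have $\dot a=1-a/w\in[0,1/2]$, and so
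$$b^2\ge1-(a/w)^2=\dot a(2-\dot a)\ge\dot a^2.$$
The curve $(a,b)$ has speed $\dot a/b\le1$ there, and speed $1$ on $(0,v)$. If $\psi$ is the angle between $y$ and $y'$, it follows that
$$\begin{aligned}\|T^*_\pm x-T^*_\pm x'\|^2&=(b(w)-b(w'))^2+(a(w)-a(w'))^2+2a(w)a(w')(1-\cos\psi)\\&\le(w-w')^2+2ww'(1-\cos\psi)=\|y-y'\|^2.\end{aligned}$$

Now we insert a common fixed point. For a unit vector $q\in\mathbb R^{d-1}$, let $p=(0,q)$ and
$$U_q=\{(t,y)\in B_d:\langle y,q\rangle>\kappa\|y\|\}.$$
Then $p\in U_q$. We claim that
$$\|T^*_\pm x-p\|\le L\|x-p\|,\quad\forall x\in B_d\setminus U_q.\tag{2.14}$$
For such $x$, using $a\le L^2w$ and then (2.12), we get
$$\begin{aligned}L^2\|x-p\|^2-\|T^*_\pm x-p\|^2&\ge L^2(w^2+1-2\kappa w)-(a^2+b^2+1-2\kappa a)\\&=(L^2-1)\big((w-\kappa)^2+\rho^2\big)-\sigma^2-2(w-a)(\kappa-w)=:E.\end{aligned}$$
If $w\le v$ or $w\ge\kappa$, then $(w-a)(\kappa-w)\le0$, so $E\ge G_\rho(1)-\sigma^2\ge0$. If $v<w<\kappa$, put $\lambda=w/\kappa\in(v,1)$. Since $2(w-a)=(w^2-v^2)/w$, we have
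$$\begin{aligned}\lambda E&=\lambda(L^2-1)\big(\kappa^2(1-\lambda)^2+1-\kappa^2\big)-\lambda\sigma^2-(1-\lambda)(\lambda^2\kappa^2-1+\sigma^2)\\&=G_\rho(\lambda)-\sigma^2.\end{aligned}$$
This is nonnegative by (2.11), and (2.14) follows.

Thus the mapping that equals $T^*_\pm$ on $B_d\setminus U_q$ and fixes $p$ is $L$-Lipschitz. Extend it by Lemma 1.2 and compose with $P_{B_d}$. The two resulting mappings, together with $m-2$ identities, form an instance.

Choose $q$ uniformly on the unit sphere of $\mathbb R^{d-1}$. A given point lies in $U_q$ with probability at most
$$\frac{\int_0^\rho s^{d-3}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{d-3}(1-s^2)^{-1/2}\,ds}\le\frac{\rho^{d-2}}2,$$
as the substitution $s=\rho s'$ in the numerator shows. By (2.13) and Lemma 1.4, $N^{\rm ran}(B_d)\ge\rho^{2-d}$. Letting $\rho\downarrow\bar\rho$ finishes the proof. □

**Remark 2.5.** If $L\le\sqrt2$, then (2.9) gives
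$$G_\rho(\lambda)=\rho^2\big(1+(L^2-2)\lambda\big)+\kappa^2(1-\lambda)^2(1+L^2\lambda)\ge\rho^2(L^2-1)=G_\rho(1).$$
The base is then $\max\{1,\sqrt{L^2-1}/\eta\}$, as in the whole space. If $L>\sqrt2$, take $\rho=\eta/\sqrt{L^2-1}<1$. Then $G_\rho(1)=\eta^2$ and $G_\rho'(1)=(L^2-2)\rho^2>0$, so $\bar\rho>\rho$. Hence, in the setting of Theorem 2.4, invariance of the ball lowers the base exactly when $L>\sqrt2$.

We now return to the problems of [13].

**Corollary 2.6.** *Let $F$, $\{S_i\}$ and $\Omega$ be as in Theorem QCK, except that $A_j$ is $\delta_j$-inverse-strongly monotone with defect $\mu_j\ge0$. Assume that $\Omega$ meets $B(u,R)$. Put*
$$T_j=P_C(I-2\delta_jA_j)\ \ (j=1,2),\qquad T_3=J_{2\delta_3}(I-2\delta_3A_3),\qquad T_{3+i}=S_i,$$
*with $L_j=\sqrt{1+4\delta_j\mu_j}$ for $j\le3$ and $L_{3+i}=1$. Then the sequence* (2.1) *with* (R1) *converges strongly to a point $z\in\bigcap_i\operatorname{Fix}(S_i)$ satisfying*
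$$\frac{\|z-T_jz\|}{2\delta_j}\le\sqrt{\frac{\mu_j}{\delta_j}}\,R,\quad j=1,2,3.$$
*The constant is optimal even if only $A_1$ has a defect. More precisely, let $C=\mathbb R^d$, $\mu_2=0$ and $0<\varepsilon_1<\sqrt{\mu_1/\delta_1}\,R$. There is $\varepsilon_2>0$, independent of $d$, such that every randomized method needs exponentially many evaluations in $d$, in the worst case, to find $x$ with $\|A_1x\|\le\varepsilon_1$ and $\|A_2x\|\le\varepsilon_2$.*

**Proof.** The first assertion follows from Lemma 1.1 and Theorem 2.1.

For the second, translate so that $u=0$, and take $F\equiv0$, $A_3\equiv0$ and $S_i=I$. Now $T_j=I-2\delta_jA_j$, $j=1,2$, range over all pairs of $L_j$-Lipschitz mappings with a common fixed point in $B(0,R)$. The tolerances are $\eta_j=2\delta_j\varepsilon_j$. Since $L_2=1$, either choice of $j$ in (2.4), with $\rho=R$, implies
$$\eta_1\ge\sqrt{L_1^2-1}\,R-\eta_2/2.$$
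This fails for small $\varepsilon_2$. Then $R>\rho_*$, and Theorem 2.2 applies. □

For $A_1$ alone, (1.2) puts the threshold at $2\mu_1R/\sqrt{1+4\delta_1\mu_1}$. Adding a second problem that has no defect, and is to be solved accurately, therefore raises the loss from order $\mu_1$ to order $\sqrt{\mu_1}$.

**Corollary 2.7.** *Let $0<k<1$. Take as instances the families of $m$ mappings of $\mathbb R^d$ that are $k$-inverse-strongly monotone and have a common fixed point in $B(0,R)$, with common tolerance $\eta>0$. For deterministic and randomized methods alike, the $d$-th root of the least number of evaluations tends to*
$$\max\Big\{1,\frac{2(1-k)R}\eta\Big\}\ \text{ if }m=1,\qquad\max\Big\{1,\sqrt{\frac{1-k}k}\,\frac R\eta\Big\}\ \text{ if }m\ge2.$$

**Proof.** Suppose that $k\ne1/2$. A mapping $T$ is $k$-inverse-strongly monotone exactly when $S=(2kT-I)/(2k-1)$ is $L$-Lipschitz with $L=1/|2k-1|$. Moreover,
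$$\|x-Tx\|=\frac{|2k-1|}{2k}\|x-Sx\|.$$
Substitution in (1.2) gives the formulas. The classes decrease as $k$ increases, and the formulas are continuous in $k$, so they also hold at $k=1/2$. □

**Remark 2.8.** The scheme (1.1) fails for this class already in the plane. Let $1/2<k<1$ and $L_1=1/(2k-1)$, and put
$$S_\pm(t,y)=\big(\pm h_1(t,|y-R|),\,y\big),\qquad T_\pm=\frac{I+(2k-1)S_\pm}{2k}.$$
As in (2.7), $S_\pm$ are $L_1$-Lipschitz. So $T_\pm$ are $k$-inverse-strongly monotone, and their only common fixed point is $(0,R)$. Take $C=\mathbb R^2$, $A_1=I-T_+$, $A_2=I-T_-$, $S_i=I$ and $x_1=0$, and let $A_3$, $F$ and $f$ vanish. For every choice of the control sequences, the iterates stay on the line $y=0$. On that line,
$$\max_\pm\|x-T_\pm x\|\ge\sqrt{(1-k)/k}\,R.$$
This disproves the printed form of [13, Corollary 2.6]. Its intended form, for strict pseudo-contractions, is unaffected.

## 3 Conclusion

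When the mappings in Theorem QCK are allowed to be expansive, and a ball containing a common solution is known, the iteration (2.1) still converges strongly. For finite families on the whole space, the residuals (2.2), with any mapping in the role of $T_1$, form the exact boundary between a cost independent of the dimension and an exponential cost. Theorem 2.2 gives the base of the exponential beyond that boundary, and Theorem 2.4 gives it for two or more self-mappings of the ball with a common constant and tolerance. For a single self-mapping of the unit ball, Theorem 2.2 yields the upper bound $\max\{1,(L-L^{-1})/\eta\}$ on the base. We have not determined its exact value in that case.
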